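\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}

\begin{document}

\title{\textbf{\Large A Short Proof of the Optimal Error Bound\\ for Simultaneous Projections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Reich and Zalas (2017) on the exact norm of the error operator of the simultaneous projection method. All five equalities of the theorem come from one consequence of the Cauchy--Schwarz inequality: when a point is projected back and forth between two subspaces, the ratio of consecutive norms never decreases. The proof uses no adjoints, no facts about normal operators and no earlier error bounds. We also prove the accompanying dichotomy theorem directly. In doing so we improve its super-polynomial rate on a dense subspace to a geometric rate which depends on the starting point.
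\end{abstract}

\section{Introduction}

Throughout, $\cH$ is a real Hilbert space, $M_1,\ldots,M_r$, $r\geq 2$, are closed linear subspaces of $\cH$, and $M$ is their intersection. We write $P_L$ for the metric projection onto a closed linear or affine subspace $L$. The method of simultaneous projections iterates the operator
\begin{equation}
T:=\frac1r\sum_{i=1}^r P_{M_i}.
\end{equation}
Its limit was identified in the early 1980s.

\begin{theorem}[Lapidus \cite{Lapidus} and Reich \cite{Reich}]
We have $\|T^kx-P_Mx\|\to0$ for all $x\in\cH$.
\end{theorem}

Three kinds of rates will occur. The convergence is \emph{linear} if $\|T^k-P_M\|=O(q^k)$ for some $q\in(0,1)$. It is \emph{arbitrarily slow} if, given positive numbers $a_k\to0$, some $x\in\cH$ satisfies $\|T^kx-P_Mx\|\geq a_k$ for all $k\geq0$. It is \emph{super-polynomially fast} on $X\subseteq\cH$ if $k^\alpha\|T^kx-P_Mx\|\to0$ whenever $x\in X$ and $\alpha>0$.

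\begin{theorem}[Bauschke, Deutsch and Hundal \cite{BDH,DH}]\label{th:BDH}
The convergence of $T^k$ to $P_M$ is linear if $\sum_{i=1}^rM_i^\perp$ is closed, and arbitrarily slow otherwise.
\end{theorem}

The best error bound valid for all starting points is given by the norm of $T^k-P_M$. For two alternating projections, the corresponding norm was found by Aronszajn \cite{Aronszajn} (upper bound) and by Kayalar and Weinert \cite{KW}:
\begin{equation}\label{eq:AKW}
\|(P_{M_2}P_{M_1})^k-P_{M_1\cap M_2}\|=\cos(M_1,M_2)^{2k-1}.
\end{equation}
Here the cosine of the Friedrichs angle between two closed subspaces is
\begin{equation}\label{eq:cos}
\cos(L_1,L_2):=\sup\{|\langle x_1,x_2\rangle| \mid x_i\in L_i\cap(L_1\cap L_2)^\perp,\ \|x_i\|\leq1\}.
\end{equation}
Badea, Grivaux and M\"uller \cite[Propositions 3.6 and 3.7]{BGM} expressed $\|T-P_M\|$ both through their Friedrichs number of $r$ subspaces and through an angle in the product space of Pierra \cite{Pierra}. Reich and Zalas \cite[Theorem 8]{RZ} then computed $\|T^k-P_M\|$ for every $k$. Their result is the chain of five equalities in Theorem \ref{th:norm} below; see \cite{RZ2} for an extension to weights and to infinitely many subspaces.

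The proof in \cite{RZ} treats the links of this chain separately. The first and the last rest on a lemma on error operators and on the identity $\|N^k\|=\|N\|^k$ for normal $N$. The others use the case $k=1$ of \eqref{eq:AKW}, the identity $\|SS^*\|=\|S\|^2$ and two computations of suprema. The shortest proof we know of the link with the Friedrichs number is due to Feshchenko \cite[Proposition 1.1]{Feshchenko}, who writes a sum of projections as $SS^*$, where $S$ is the summation operator. His proposition does not cover the powers of $T$ or the product space angle.

The purpose of this note is to replace these separate arguments by a single one. We split each iteration into two steps, projecting and averaging, and show that the worst norm after $n$ steps is exactly $c^n$ for a constant $c$ (Lemma \ref{th:steps}). The cases $n=1$ and $n=2k$ give the entire chain. The inequality behind the lemma is classical: it expresses the monotonicity of the quotients in the power method (see Kellogg \cite{Kellogg}), and it also underlies a standard proof of $\|N^k\|=\|N\|^k$. The lemma itself is a form of \eqref{eq:AKW}, and we prove it in full. The saving comes from applying the inequality to single steps, where it also does the work of the adjoint identities.

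We then derive the dichotomy with optimal error bound \cite[Theorem 14]{RZ}; see Theorem \ref{th:dich}. Its original proof quotes Theorem \ref{th:BDH} and a theorem of Badea and Seifert \cite{BS}, which has to be transferred from complex to real spaces and from the product space to $\cH$. We need neither result. Our only additional tools are the open mapping theorem and the spectral theorem, and the latter can be avoided if one is content with the rate stated in \cite{RZ}; see the Appendix.

\section{Main result}

We first describe the two subspaces between which the error travels.

\begin{example}[The product space of Pierra \cite{Pierra}]\label{ex:Pierra}
Give $\cH^r$ the inner product $\langle\mathbf x,\mathbf y\rangle:=\frac1r\sum_{i=1}^r\langle x_i,y_i\rangle$, so that $Jx:=(x,\ldots,x)$ is a linear isometry of $\cH$ into $\cH^r$. Put
\begin{equation}\label{eq:CD}
\bC:=M_1\times\cdots\times M_r,\qquad \bD:=J(\cH).
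\end{equation}
Then $\bC\cap\bD=J(M)$ and
\begin{equation}\label{eq:PCD}
P_\bC\mathbf x=(P_{M_1}x_1,\ldots,P_{M_r}x_r),\qquad
P_\bD\mathbf x=J\Big(\frac1r\sum_{i=1}^rx_i\Big),
\end{equation}
because in each case the residual is orthogonal to the subspace. In particular, $P_\bD P_\bC J=JT$. Now let
\begin{equation}
\bU:=J(M^\perp)=\bD\cap(\bC\cap\bD)^\perp,\qquad
\bV:=\prod_{i=1}^r(M_i\cap M^\perp)\subseteq\bC\cap(\bC\cap\bD)^\perp.
\end{equation}
Each $P_{M_i}$ leaves $M^\perp$ invariant, since $x-P_{M_i}x\in M_i^\perp\subseteq M^\perp$. Hence $P_\bC(\bU)\subseteq\bV\subseteq\bC$, and clearly $P_\bD(\bV)\subseteq\bU\subseteq\bD$. A nearest point which lies in a smaller set is also nearest in that set, so
\begin{equation}\label{eq:agree}
P_\bV=P_\bC\ \text{ on }\bU\qquad\text{and}\qquad P_\bU=P_\bD\ \text{ on }\bV.
\end{equation}
\end{example}

\begin{lemma}\label{th:steps}
Let $U$ and $V$ be closed linear subspaces of a real Hilbert space and let
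\[
c:=\sup\{|\langle u,v\rangle|\mid u\in U,\ v\in V,\ \|u\|\leq1,\ \|v\|\leq1\}.
\]
For $z_0\in U$, put $z_1:=P_Vz_0$, $z_2:=P_Uz_1$, $z_3:=P_Vz_2$, and so on. Then
\begin{equation}\label{eq:steps}
\sup\{\|z_n\|\mid z_0\in U,\ \|z_0\|\leq1\}=c^n,\qquad n=1,2,\ldots.
\end{equation}
\end{lemma}

\begin{proof}
The case $n=1$ holds because $\|P_Vu\|=\sup\{|\langle u,v\rangle|\mid v\in V,\ \|v\|\leq1\}$. As $c$ is symmetric in $U$ and $V$, every step multiplies the norm by at most $c$. This gives ``$\leq$'' in \eqref{eq:steps}.

For $j\geq1$, the point $z_j$ is a projection of $z_{j-1}$, and $z_{j+1}$ is the projection of $z_j$ onto a subspace containing $z_{j-1}$. Therefore
\begin{equation}
\|z_j\|^2=\langle z_{j-1},z_j\rangle=\langle z_{j-1},z_{j+1}\rangle\leq\|z_{j-1}\|\,\|z_{j+1}\|.
\end{equation}
If $z_1\neq0$, it follows that no $z_j$ vanishes and that the ratios $\|z_j\|/\|z_{j-1}\|$ are nondecreasing. For $\|z_0\|\leq1$ we thus get $\|z_n\|\geq\|z_1\|^n$, which is trivially true for $z_1=0$ as well. Taking the supremum over $z_0$ gives ``$\geq$''.
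\end{proof}

\begin{definition}[{\cite[Definition 3.2]{BGM}}]
The \emph{Friedrichs number} of $M_1,\ldots,M_r$ is
\begin{equation}\label{eq:F}
\cos(M_1,\ldots,M_r):=\frac1{r-1}\,\sup_{\mathbf x\in\bV\setminus\{0\}}
\frac{\sum_{i\neq j}\langle x_i,x_j\rangle}{\sum_{i}\|x_i\|^2}.
\end{equation}
\end{definition}

This definition presupposes that $\bV\neq\{0\}$, that is, that the $M_i$ are not all equal. We assume this from now on; the trivial case is covered in Remark \ref{rem:trivial}.

\begin{theorem}[Exact norm value; {\cite[Theorem 8]{RZ}}]\label{th:norm}
With $\bC$ and $\bD$ as in \eqref{eq:CD}, the following equalities hold for all $k\geq1$:
\begin{align}
\|T^k-P_M\|&=\|T-P_M\|^k
=\Big(\frac{r-1}r\cos(M_1,\ldots,M_r)+\frac1r\Big)^k
=\cos(\bC,\bD)^{2k}\nonumber\\
&=\|P_\bD P_\bC P_\bD-P_{\bC\cap\bD}\|^k
=\|(P_\bD P_\bC P_\bD)^k-P_{\bC\cap\bD}\|.\label{eq:norm}
\end{align}
\end{theorem}

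\begin{proof}
Let $c$ be the constant of Lemma \ref{th:steps} for $\bU$ and $\bV$. We show that all six numbers equal $c^{2k}$.

\emph{$2k$ steps from $\bU$.} By \eqref{eq:agree}, these steps take $Jx\in\bU$ to $(P_\bD P_\bC)^kJx=JT^kx$. So the restriction of $T^k$ to $M^\perp$ and that of $(P_\bD P_\bC)^k$ to $\bU$ both have norm $c^{2k}$. Since $T$ is the identity on $M$ and $P_\bD P_\bC$ is the identity on $\bC\cap\bD$, we have
\begin{align*}
T^k-P_M&=T^k(I-P_M)=T^kP_{M^\perp},\\
(P_\bD P_\bC P_\bD)^k-P_{\bC\cap\bD}&=(P_\bD P_\bC)^k(P_\bD-P_{\bC\cap\bD})=(P_\bD P_\bC)^kP_\bU.
\end{align*}
Both operators therefore have norm $c^{2k}$. Together with the case $k=1$, this settles the four terms of \eqref{eq:norm} which involve norms.

\emph{One step from $\bU$.} If $\mathbf u\in\bU$ and $\mathbf x\in\bC$ lie in the unit ball, then
$|\langle\mathbf u,\mathbf x\rangle|\leq\|P_\bC\mathbf u\|=\|P_\bV\mathbf u\|\leq c$.
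Thus $\cos(\bC,\bD)\leq c$. Equality holds because $\bV\subseteq\bC\cap(\bC\cap\bD)^\perp$.

\emph{One step from $\bV$.} Exchange $\bU$ and $\bV$ in the lemma, use \eqref{eq:agree} and \eqref{eq:PCD}, and expand the square:
\begin{equation}\label{eq:fromV}
c^2=\sup_{\mathbf x\in\bV\setminus\{0\}}\frac{\|P_\bD\mathbf x\|^2}{\|\mathbf x\|^2}
=\sup_{\mathbf x\in\bV\setminus\{0\}}\frac{\|\sum_ix_i\|^2}{r\sum_i\|x_i\|^2}
=\frac1r+\frac{r-1}r\cos(M_1,\ldots,M_r).
\end{equation}
This accounts for the remaining term.
\end{proof}

\begin{remark}\label{rem:trivial}
If all the $M_i$ coincide, then $c=0$, and the same proof shows that the five terms of \eqref{eq:norm} which do not involve \eqref{eq:F} vanish.

The second supremum in \eqref{eq:fromV} is the configuration constant of \cite{BGM}, and the last equality there is the computation made in \cite[Proposition 3.6]{BGM}. The proof in \cite{RZ} identifies $\bV$ with $\bC\cap(\bC\cap\bD)^\perp$. These spaces differ when $M$ contains some $m\neq0$, as $(m,-m,0,\ldots,0)$ shows; compare \cite[Proposition 2.4]{RZ2}. We have used only the inclusion.
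\end{remark}

\begin{remark}[Two subspaces]
Let $r=2$, $U:=M_1\cap M^\perp$ and $V:=M_2\cap M^\perp$. Then $P_{M_1}=P_M+P_U$ and $P_{M_2}=P_M+P_V$, whence $(P_{M_2}P_{M_1})^k-P_M=(P_VP_U)^k$. The first projection maps the unit ball of $\cH$ onto that of $U$, and $2k-1$ steps remain. So Lemma \ref{th:steps} also yields \eqref{eq:AKW}. The simultaneous method has the exponent $2k$ because it starts in $\bD$, so that every step counts.
\end{remark}

From now on we write
\begin{equation}\label{eq:q}
q:=c^2=\frac{r-1}r\cos(M_1,\ldots,M_r)+\frac1r.
\end{equation}
Clearly $q\leq1$, and a vector with one nonzero coordinate in \eqref{eq:fromV} shows that $q\geq1/r$. The next criterion is known; see \cite[Theorem 4.1]{BGM} and \cite[Fact 12]{RZ}. We prove it by the usual closed range argument; for related arguments, see \cite[Theorem 5.19]{BB} and, for two subspaces, \cite{BKM}.

\begin{fact}\label{th:closed}
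The subspace $Y:=\sum_{i=1}^rM_i^\perp$ is closed if and only if $q<1$.
\end{fact}

\begin{proof}
Since $Y^\perp=M$, the closure of $Y$ is $M^\perp$. The operator $T$ maps $M^\perp$ into itself and has norm $q$ there. If $q<1$, the Neumann series shows that $I-T=\frac1r\sum_iP_{M_i^\perp}$ maps $M^\perp$ onto $M^\perp$, and so $Y=M^\perp$.

Conversely, let $Y=M^\perp$. By \eqref{eq:PCD}, $P_\bD$ maps $\bC^\perp=\prod_iM_i^\perp$ onto $\bU$. The open mapping theorem provides $\beta>0$ such that each unit vector $\mathbf u\in\bU$ equals $P_\bD\mathbf y$ for some $\mathbf y\in\bC^\perp$ with $\|\mathbf y\|\leq\beta$. Then
\[
1=\langle\mathbf y,\mathbf u\rangle=\langle\mathbf y,\mathbf u-P_\bC\mathbf u\rangle
\leq\beta\sqrt{1-\|P_\bC\mathbf u\|^2}.
\]
Hence $q=\sup_{\mathbf u}\|P_\bC\mathbf u\|^2\leq1-\beta^{-2}$.
\end{proof}

The following theorem is \cite[Theorem 14]{RZ}, with the stronger rate \eqref{eq:geom} in its second part.

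\begin{theorem}[Dichotomy with optimal error bound]\label{th:dich}
Let $q$ be given by \eqref{eq:q}.
\begin{enumerate}[(i)]
\item If $\sum_{i=1}^rM_i^\perp$ is closed, then $q\in(0,1)$ and $\|T^kx-P_Mx\|\leq q^k\|x\|$ for all $x\in\cH$ and $k\geq0$. No smaller positive number has this property.
\item If $\sum_{i=1}^rM_i^\perp$ is not closed, then the convergence of $T^k$ to $P_M$ is arbitrarily slow. Nevertheless, it is super-polynomially fast on a dense linear subspace $X\subseteq\cH$. In fact, for each $x\in X$ there is $t\in(0,1)$ such that
\begin{equation}\label{eq:geom}
\|T^kx-P_Mx\|\leq t^k\|x\|,\qquad k\geq0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is contained in Theorem \ref{th:norm} and Fact \ref{th:closed}. In case (ii) we have $q=1$, so every power of $T$ has norm one on $M^\perp$.

To obtain a slow orbit we borrow the choice of signs from Sokal's proof of the uniform boundedness theorem \cite{Sokal}. Given positive $a_k\to0$, put $a:=\max_ka_k$ and choose $0=k_0<k_1<\cdots$ so that $a_k\leq4^{-n}a$ for $k\geq k_n$. For $n\geq0$, pick a unit vector $u_n\in M^\perp$ with $\|T^{k_{n+1}}u_n\|\geq\frac23$. Set $s_{-1}:=0$ and $s_n:=s_{n-1}\pm4^{-n}u_n$, with the sign chosen so that
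\[
\|T^{k_{n+1}}s_n\|\geq\tfrac23\,4^{-n}.
\]
This is possible because $\max\{\|v+w\|,\|v-w\|\}\geq\|w\|$ for all $v,w$. The limit $s:=\lim s_n$ lies in $M^\perp$ and $\|s-s_n\|\leq\frac13\,4^{-n}$. As $\|T\|\leq1$, for $k_n\leq k<k_{n+1}$ we get
\[
\|T^ks\|\geq\|T^{k_{n+1}}s\|\geq\tfrac13\,4^{-n}\geq\frac{a_k}{3a}.
\]
Thus $x:=3as$ satisfies $\|T^kx-P_Mx\|\geq a_k$ for every $k\geq0$.

It remains to find $X$. The operator $T$ is self-adjoint and $\langle x-Tx,x\rangle=\frac1r\sum_i\|P_{M_i^\perp}x\|^2$, so
\begin{equation}\label{eq:pos}
0\leq T\leq I\qquad\text{and}\qquad\ker(I-T)=M.
\end{equation}
By the spectral theorem for bounded self-adjoint operators \cite[Chapter VII]{RN}, which holds in real as well as in complex spaces, $T=\int_{[0,1]}\lambda\,dE(\lambda)$ for a projection-valued measure $E$ with $E(\{1\})=P_{\ker(I-T)}=P_M$. For $t\in(0,1)$, let $X_t$ be the range of $E([0,t]\cup\{1\})$. If $x\in X_t$, then
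\[
\|T^kx-P_Mx\|^2=\int_{[0,t]}\lambda^{2k}\,d\langle E(\lambda)x,x\rangle\leq t^{2k}\|x\|^2.
\]
The sets $[0,t]\cup\{1\}$ increase to $[0,1]$ as $t\uparrow1$. Hence $X:=\bigcup_tX_t$ is a dense linear subspace.
\end{proof}

As in \cite[Corollary 15]{RZ}, the affine case follows by translation.

\begin{corollary}[Affine subspaces]
Let $A_i$ be a translate of $M_i$, $i=1,\ldots,r$, and suppose that $A:=\bigcap_iA_i\neq\emptyset$. Put $v:=P_A(0)$. Then Theorem \ref{th:dich} remains true when $T$, $P_M$, $\|x\|$ and $X$ are replaced by $\frac1r\sum_iP_{A_i}$, $P_A$, $\|x-v\|$ and the dense affine subspace $v+X$, respectively.
\end{corollary}

\begin{proof}
We have $P_{A_i}(x)=v+P_{M_i}(x-v)$ and $P_A(x)=v+P_M(x-v)$. By induction,
$(\frac1r\sum_iP_{A_i})^k(x)-P_A(x)=(T^k-P_M)(x-v)$ for all $k$.
\end{proof}

\section*{Appendix}

Nothing above depends on this section. We show here that the super-polynomial rate in Theorem \ref{th:dich} (ii) can be obtained without the spectral theorem. Like Badea and Seifert \cite{BS,BS2}, we use the ranges of the operators $(I-T)^m$, but an explicit product replaces the Esterle--Mittag-Leffler theorem invoked in \cite{BS2}.

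\begin{proof}
Recall that a self-adjoint operator $S$ has norm $\sup_{\|x\|=1}|\langle Sx,x\rangle|$. By \eqref{eq:pos}, $0\leq T^j\leq I$ and so $\|I-T^j\|\leq1$ for every $j$. For a unit vector $x$, the numbers $d_j:=\langle T^j(I-T)x,x\rangle$ satisfy
\[
d_j-d_{j+1}=\langle T^j(I-T)x,(I-T)x\rangle\geq0,\qquad
\sum_{j=0}^kd_j=1-\langle T^{k+1}x,x\rangle\in[0,1].
\]
These relations hold for all $j$ and $k$, and they force $0\leq d_k\leq1/(k+1)$. Hence $\|T^k(I-T)\|\leq1/(k+1)$ and
\begin{equation}\label{eq:Ritt}
\|T^k(I-T)^m\|\leq\|T^{\lfloor k/m\rfloor}(I-T)\|^m\leq(m/k)^m,\qquad k,m\geq1.
\end{equation}
In particular, $T^kx\to0$ for $x$ in the closure of the range of $I-T$, which is $M^\perp$.

Fix $x\in M^\perp$ and $\varepsilon>0$. For $n\geq1$, choose $j_n\geq1$ with $\|T^{j_n}x\|\leq2^{-n}\varepsilon$, and put
\[
x_0:=x,\qquad x_n:=(I-T^{j_n})\cdots(I-T^{j_1})x.
\]
The factors are polynomials in $T$ of norm at most one, so $\|x_n-x_{n-1}\|\leq2^{-n}\varepsilon$ and $\|T^kx_n\|\leq\|T^kx_{n-1}\|$. Thus $x_n$ converges to some $y\in M^\perp$ with $\|y-x\|\leq\varepsilon$. Since $x_m$ lies in the range of $(I-T)^m$, estimate \eqref{eq:Ritt} gives $\|T^ky\|\leq\|T^kx_m\|=O(k^{-m})$ for every $m$. The points at which the convergence is super-polynomially fast therefore form a linear subspace which contains $M$ and a dense subset of $M^\perp$. This subspace is dense in $\cH$.
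\end{proof}

\end{document}
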